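# INDIVIDUAL RATES FOR ESTIMATING INTEGRALS OF ANALYTIC PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integral of an analytic process is estimated from $N$ observations, with sampling points and coefficients that are optimal for its covariance. In the class $\mathbf H^p$ of Benhenni and Istas, $p>1$, the minimax risk has order $N^a e^{-2\pi\sqrt{aN}}$, where $a=1-1/p$.

We show that no process of the class converges this slowly. Every process gains a factor of order $\sqrt N$ at all sample sizes, and of order $N$ at most of them. The slowest rates of a fixed process are characterized by an $\ell^{p/2}$ condition, and in $\mathbf H^\infty$ the slowest one is exactly $(16\pi^2/e)\,e^{-2\pi\sqrt N}$. For the largest optimal error at a given sample size, we find the asymptotic constant when $p>1$ and the exact value when $p=1$.

## 1. INTRODUCTION

In the classical theory of sampling designs one process is given, the design is fitted to its covariance, and the sample size grows. In a minimax theorem the worst process is selected after the design and may change with the sample size. Is the minimax rate the rate of some process? If not, how slowly can the error of a single process decrease?

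For a real second order process on $(-1,1)$, put

$$I(X)=\int_{-1}^1X(t)\,dt,\qquad \varepsilon_N(X)=\inf_{t_i\in(-1,1),\ c_i\in\mathbb R}\ \mathbb E\Big(I(X)-\sum_{i=1}^Nc_iX(t_i)\Big)^2 .$$

For processes of finite smoothness, Sacks and Ylvisaker (1966) and Benhenni and Cambanis (1992) obtained polynomial rates, and these are rates of individual processes.

For analytic processes, Benhenni and Istas (1998) introduced the classes $\mathbf H^p$. They proved that the minimax risk $d_N^*$ is the squared error of the best quadrature formula in the Hardy space $H^p$, and that it is unchanged when the coefficients may depend on the covariance. Write

$$a=1-1/p,\qquad \lambda_N=\pi\sqrt{aN}.$$

The theorem of Andersson and Bojanov (1984), which refines Andersson (1980), then gives

$$\varepsilon_N(X)\le d_N^*\asymp N^{a}e^{-2\lambda_N},\qquad X\in\mathbf H^p,\quad 1<p\le\infty. \tag{1.1}$$

Goda, Kazashi and Tanaka (2024) discuss later worst case results for analytic integrands. We know of no earlier improvement of (1.1) for a general process of $\mathbf H^p$.

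Our main results concern a fixed process. Theorem 5.1 states that

$$\sup_{X\in\mathbf H^\infty}\ \liminf_{N\to\infty}\ e^{2\pi\sqrt N}\varepsilon_N(X)=\frac{16\pi^2}{e},$$

whereas $e^{2\pi\sqrt N}d_N^*\asymp N$. Theorem 5.2 states that, for $1<p\le\infty$, the dyadic means of $N\varepsilon_N(X)/d_N^*$ belong to $\ell^{p/2}$. Conversely, every sequence in $\ell^{p/2}$ is eventually dominated, up to a constant, by the means of some Gaussian process. Theorem 6.2 gives the exact asymptotics of $\sup_X\varepsilon_N(X)$, which has order $d_N^*/\sqrt N$. In $\mathbf H^1$ the minimax risk does not tend to zero, but Theorem 6.3 shows that $\sup_X\varepsilon_N(X)=\pi^2/(1+\sqrt N)^2$. All lower bounds come from Gaussian processes, so they hold for nonlinear estimators as well.

These results resemble the theorem of Parfenov (1986) in rational approximation, where a fixed analytic function does better than its class along a subsequence.

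The upper bounds start from the shifted trapezoidal rule after a change of variable; see Trefethen and Weideman (2014), and Goda, Kazashi and Suzuki (2024) for randomized versions. The new step is a Bessel inequality for the errors at different sample sizes (Section 3). The lower bounds use covariances built from squares of kernels, an idea of Vybíral (2020), Hinrichs, Krieg, Novak and Vybíral (2021, 2022) and Krieg and Vybíral (2023). To reach the exact constants, we take the kernels from model spaces and improve the resulting rank bound by a factor two (Section 4).

## 2. NOTATIONS AND DEFINITIONS

Write $\|Y\|^2=\mathbb E|Y|^2$. All processes are analytic in quadratic mean on the unit disc and real on $(-1,1)$. Let $\|X\|_p$ be the supremum over $r<1$ of the $L^p(d\theta/2\pi)$ norm of $\|X(re^{i\theta})\|$. Then $\mathbf H^p=\{X:\|X\|_p\le1\}$.

We use standard facts on Hardy spaces (Duren (1970)) in their Hilbert-valued form. Boundary values exist, and polynomials are dense for $\|\cdot\|_1$. Moreover $\|X(z)\|$ is at most the modulus of the outer function with boundary modulus $\|X(e^{i\theta})\|$. The Fejér–Riesz inequality and the usual pointwise bound therefore give

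$$\int_{-1}^1\|X(t)\|\,dt\le\pi\|X\|_1,\qquad \|X(t)\|\le(1-t^2)^{-1/p}\|X\|_p. \tag{2.1}$$

The map $z(w)=\tanh(w/2)$ sends the strip $|\operatorname{Im}w|<\pi/2$ onto the disc, and $|z'(x+i\pi/2)|=1/\cosh x$. Put

$$G(w)=X(z(w))z'(w),\qquad G_+(x)=G(x+i\pi/2),\qquad \sigma(x)=(\cosh x)^a\|G_+(x)\|.$$

Then $I(X)=\int G$, and sampling $X$ is equivalent to sampling $G$. Integrals without limits are over $\mathbb R$. For $X\in\mathbf H^p$ we have

$$\|X\|_p=\pi^{-1/p}\|\sigma\|_{L^p},\qquad \|G_+(x)\|\le2^ae^{-a|x|}\sigma(x),\qquad \|G(x)\|\le2e^{-a|x|}. \tag{2.2}$$

Let the $X_k$ be independent centered processes of finite norm, and let $\gamma_k\ge0$. If $(\sum\gamma_k\sigma_k^2)^{1/2}\in L^p$, then $X=\sum\sqrt{\gamma_k}X_k$ is an analytic process, by (2.2) applied to the partial sums, and

$$\|X\|_p\le\pi^{-1/p}\Big\|\Big(\sum\gamma_k\sigma_k^2\Big)^{1/2}\Big\|_{L^p},\qquad \varepsilon_N(X)\ge\sum\gamma_k\varepsilon_N(X_k). \tag{2.3}$$

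Except in Section 6.2, we assume $p>1$ and put $\ell_N=\lambda_N/a$, so that $a\ell_N^2=\pi^2N$. The positive constants $c,C$ may depend on $p$ and on parameters declared fixed, but not on $X$. Finally, $\omega$ denotes the probability density $1/(2\cosh^2x)$.

## 3. ESTIMATORS BASED ON SYSTEMATIC SAMPLING

For a real function $v$ with $\int|v(y)|e^{-2|y|}dy<\infty$, define on the strip

$$\Phi_v(w)=\frac1\pi\int v(y)\big(\tanh(w-y)+\tanh y\big)\,dy .$$

On the real axis, $\Phi_v$ is real and $\Phi_v'=\frac2\pi\,v*\omega$. In the upper half of the strip, $\operatorname{Im}\Phi_v$ is the Poisson integral of the data $0$ on the lower side and $v$ on the upper side. Hence $W_v(x)=\exp(i\Phi_v(x+i\pi/2))$ satisfies, almost everywhere,

$$|W_v|=e^{-v},\qquad W_{v_1+v_2}=W_{v_1}W_{v_2}.$$

Take $v=1$, $v=e^{\pm\kappa x}$ with $0<\kappa<1$, or $v=\mathbf 1_J$ with $J=[\alpha,\beta]$. Up to a real constant, $\Phi_v(x+i\pi/2)$ is then, respectively,

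$$\frac{2x}\pi+i,\qquad \Big(\pm\cot\frac{\kappa\pi}2+i\Big)e^{\pm\kappa x},\qquad \psi_J(x)+i\mathbf 1_J(x), \tag{3.1}$$

where $\psi_J(x)=\pi^{-1}\log|\sinh(x-\alpha)/\sinh(x-\beta)|$. Put also

$$\nu(v,b)=\frac1{2\pi}\int_{-b}^b\Phi_v'=\frac1{\pi^2}\int v\cdot(\mathbf 1_{[-b,b]}*\omega).$$

**Lemma 3.1.** *Let $X\in\mathbf H^p$, $v\ge\pi^2$, $b\ge1$ and $N\ge\nu(v,b)+1$. Then*

$$\varepsilon_N(X)^{1/2}\le\sqrt2\,\Big\|\int G_+W_v\Big\|+2\int\|G_+\|e^{-2v}+Ce^{-ab}.$$

*Proof.* Write $\Phi=\Phi_v$. For $\theta\in[0,2\pi)$, define $x_j$ by $\Phi(x_j)=\theta+2\pi j$, and put

$$Q_\theta=\sum_{j\in\mathbb Z}\frac{2\pi}{\Phi'(x_j)}G(x_j).$$

Since $\Phi'\ge2\pi$ and $|\Phi''|\le2\Phi'$, the gaps are at most $1$ and the $j$th coefficient is at most $e^2(x_{j+1}-x_j)$. By (2.2), deleting the terms with $|x_j|>b$ changes $Q_\theta$ by at most $Ce^{-ab}$ in norm. At most $N$ terms remain.

A change of variable gives

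$$\frac1{2\pi}\int_0^{2\pi}Q_\theta e^{ik\theta}d\theta=\int Ge^{ik\Phi}.$$

For $k\ge1$ the right side equals $\int G_+W_v^k$. When $X$ is a polynomial this follows from Cauchy's theorem, because $|e^{i\Phi}|\le1$ in the upper half of the strip. Both sides are continuous for $\|\cdot\|_1$, so it holds in general. As $Q_\theta$ is real, Parseval's identity yields

$$\frac1{2\pi}\int_0^{2\pi}\|Q_\theta-I(X)\|^2d\theta=2\sum_{k\ge1}\Big\|\int G_+W_v^k\Big\|^2 .$$

Choose $\theta$ whose error does not exceed the mean, and use $|W_v|^k\le e^{-2v}e^{-(k-2)\pi^2}$ for $k\ge2$. □

**Lemma 3.2.** *Fix $\tau>0$ and put $A(y)=\exp\big((-1+i\cot\frac{\kappa\pi}2)e^{\kappa y}\big)$. As $\kappa\to0$, uniformly over compactly supported Hilbert-valued $g\in L^2$,*

$$\int\Big\|\int g(x)e^{i\tau Lx}A(x-L)\,dx\Big\|^2dL\le\Big(\frac{2\pi}\tau+o(1)\Big)\int\|g\|^2 .$$

*Proof.* We have $2Lx=L^2+x^2-(x-L)^2$. Up to unimodular factors, the operator is thus a convolution. Its multiplier is the improper integral $\int|A|e^{i\varphi}$, where

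$$\varphi(y)=\cot(\kappa\pi/2)e^{\kappa y}-\tau y^2/2+\xi y .$$

Define $y_0$ by $e^{\kappa y_0}=\kappa^{-1/2}$. Then $|A(y_0)|$ and $\int_{y_0}^\infty|A|$ tend to zero. On $(-\infty,y_0]$ we have $\varphi''=-\tau+O(\sqrt\kappa)$, and $|A|$ is decreasing, $\kappa$-Lipschitz and at most $1$.

Let $y_1$ minimize $|\varphi'|$ on this half-line, and fix $D>0$. By the first derivative test, the part $|y-y_1|>D$ contributes $O(1/D)$. If $y_1>y_0-D$, then $|A|=o(1)$ on the remaining part. Otherwise $\varphi'(y_1)=0$, and the remaining part has modulus at most $|\int_{-D}^De^{-i\tau y^2/2}dy|+o(1)$. Since $D$ is arbitrary, the multiplier has modulus at most $\sqrt{2\pi/\tau}+o(1)$, uniformly in $\xi$.

The same estimates bound the integrals over $(-R,\infty)$ uniformly in $R$ and $\xi$. Plancherel's theorem for these truncated kernels, dominated convergence and Fatou's lemma finish the proof. □

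The next inequality shows that one process cannot have a large error at many sample sizes.

**Proposition 3.3.** *Let $X\in\mathbf H^p$, let $T$ be large, and put $h=\log^2T$. Suppose that $e^u\ge\max(\sigma,1/T)$ and $\sup_x\int_x^{x+1}|u|\le h$. Define*

$$n(L)=\Big\lfloor\pi^{-2}\Big(aL^2+\int_{-L}^Lu\Big)+h^6\Big\rfloor .$$

*Then, uniformly in $X$ and $u$ as $T\to\infty$,*

$$\Big(\int_{h^7}^Te^{2aL}\varepsilon_{n(L)}(X)\,dL\Big)^{1/2}\le\Big(2^a\pi\sqrt{2/a}+o(1)\Big)\Big(\int_{-T}^T\sigma^2e^{-2u}\Big)^{1/2}+C .$$

*Proof.* Take $\kappa=2(\log h)/h$ and $\tau=2a/\pi$. For $h^7\le L\le T$, put

$$v_L(x)=a(L-|x|)+u(x)+e^{\kappa(x-L+h)}+e^{\kappa(-x-L+h)},\qquad \tilde v_L=v_L+\tfrac{\pi^2}2\mathbf 1_{[0,1]} .$$

Since $e^{\kappa y}\ge2y$ for $y\ge h/2$, both functions are at least $ah/3$. With $b=L+h$, both satisfy

$$\pi^2\nu=aL^2+\int_{-L}^Lu+O(h^5),$$

because $\kappa^{-1}e^{2\kappa h}\le h^5$. Lemma 3.1 therefore applies to both with $N=n(L)$. Moreover

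$$\|G_+(x)\|e^{-v_L(x)}\le2^ae^{-aL}|A(|x|-L+h)|. \tag{3.2}$$

Hence the last two terms in Lemma 3.1 are $O(Te^{-ah/3}e^{-aL})=O(e^{-aL}/T)$.

Let $g=G_+W_{u-a|\cdot|}\mathbf 1_{[-T,T]}$. This function does not depend on $L$, and $\|g\|\le2^a\sigma e^{-u}\le2$. By (3.1), on $[-T,T]$ and up to a unimodular factor depending only on $L$,

$$e^{aL}G_+(x)W_{v_L}(x)=g(x)e^{i\tau Lx}A(x-L+h)\overline{A(-x-L+h)} .$$

We may discard $|x|>T$ by (3.2). We may also replace $A(-|x|-L+h)$ by $1$, since $|A(y)-1|\le C\kappa^{-1}e^{\kappa y}$. Each operation changes the integral by $O(1/T)$. What remains is $U_+g(L)+U_-g(L)$, where

$$U_+g(L)=\int_0^\infty g(x)e^{i\tau Lx}A(x-L+h)\,dx,\qquad U_-g(L)=\int_{-\infty}^0g(x)e^{i\tau Lx}\overline{A(-x-L+h)}\,dx .$$

By Lemma 3.2, with a reflection and a conjugation for $U_-$, each operator has squared norm at most $\pi^2/a+o(1)$ on $L^2$ of its half-line.

By (3.1), passing from $v_L$ to $\tilde v_L$ multiplies $g$ by a unimodular constant and by $\operatorname{sgn}x+O(e^{-2|x|})$. The corresponding expression is then $U_+g-U_-g+R$, with $\int\|R(L)\|^2dL\le C$. For each $L$, choose the better of the two designs. The parallelogram identity gives

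$$e^{aL}\varepsilon_{n(L)}(X)^{1/2}\le\sqrt2\big(\|U_+g(L)\|^2+\|U_-g(L)\|^2\big)^{1/2}+\sqrt2\|R(L)\|+C/T .$$

It remains to take the $L^2$ norm in $L$. □

## 4. CONSTRUCTION OF UNFAVOURABLE PROCESSES

**Proposition 4.1.** *There is a function $\delta=\delta(L)\to0$ with the following property. Let $L$ be large, and let $u$ be $L^{-1/2}$-Lipschitz with $|u|\le\log L$. Then there is a centered Gaussian process $X$ with $\|X\|_\infty<\infty$ such that*

$$\|G_+(x)\|\le\frac{1+\delta}{2\pi^2}\exp\big\{a(L-|x|)+u(x)-(|x|-L)_+\big\} \tag{4.1}$$

*and, for every $N$,*

$$\varepsilon_N(X)\ge(2-\delta)\Big\{\pi^{-2}\Big(aL^2+\int_{-L}^Lu\Big)-\delta L-N\Big\}. \tag{4.2}$$

*Proof.* Put $h=L^{1/3}$. All estimates are uniform in $u$.

*Step 1: a Blaschke product.* Let $v_0=a\max(L-|x|,h)+u$. Let $v$ be its convolution with a fixed smooth even probability density, rescaled to have support $[-h,h]$. Then

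$$ah/2\le v\le CL,\qquad |v'|\le C,\qquad |v''|\le C/h,\qquad |v-v_0|\le Ch .$$

We have $v=v_0+o(1)$ at distance more than $h$ from $0$ and $\pm(L-h)$. By concavity of $-|x|$, we also have $v\le v_0+o(1)$ on $|x|\le L-2h$.

Consider the probability density

$$P(x)=\frac1{2\pi^2}\log\frac{x^2+9\pi^2/4}{x^2+\pi^2/4}.$$

Both $P$ and $P''$ are $O((1+x^2)^{-1})$. Splitting the convolution at distance $L$ gives

$$\|f-P*f\|_\infty\le C\big(\|f'\|_\infty\log L+\|f\|_\infty/L\big).$$

Put $v_1=v-P*v$, and apply this bound to $v$, $v'$ and $v_1$ in turn. We get $v_1=O(\log L)$ and $v_1-P*v_1=O(h^{-1}\log^2L)$. The function $\rho=(v+v_1)/(2\pi^2)$ therefore satisfies $ch\le\rho\le CL$ and $2\pi^2P*\rho=v+o(1)$.

Partition $\mathbb R$ into intervals of $\rho$-mass one, and let $\xi_j$ be their barycentres. The intervals have length $O(1/h)$, so Taylor's formula gives $\sum_jP(x-\xi_j)=P*\rho(x)+O(1/h)$. Let $\Theta$ be the Blaschke product of the upper half-plane with zeros $\xi_j+i\pi$. Uniformly in $x$,

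$$V(x):=-2\log|\Theta(x+i\pi/2)|=2\pi^2\sum_jP(x-\xi_j)=v(x)+o(1).$$

Write $\Theta=e^{i\theta}$ in the strip. As $\log|\Theta|$ is bounded and harmonic there, $2\theta-\Phi_V$ is constant. Thus $\theta'=\pi^{-1}V*\omega$ on $\mathbb R$.

*Step 2: an operator close to a projection.* Let $f=(f_j)$ be an orthonormal basis of the model space $H^2\ominus\Theta H^2$ of the upper half-plane (Nikolski (1986)). The $\ell^2$-valued function $f$ is analytic for $\operatorname{Im}w>-\pi$, and

$$\sum_jf_j(w)\overline{f_j(w')}=\frac i{2\pi}\,\frac{1-\Theta(w)\overline{\Theta(w')}}{w-\overline{w'}}. \tag{4.3}$$

Put $k(w)=(f(w),\overline{f(\bar w)})\in\ell^2\oplus\ell^2$. This function is bounded on the strip, and its coordinates are orthonormal in $L^2(\mathbb R)$. For real $x,y$,

$$K(x,y):=\langle k(x),k(y)\rangle=\frac{\sin(\theta(x)-\theta(y))}{\pi(x-y)},\qquad K(x,x)=\pi^{-2}V*\omega(x).$$

Let $\chi$ be the convolution of $\mathbf 1_{[-L+3h,L-3h]}$ with the centered Gaussian density of variance $h^{2/3}$. It is entire, and $|\chi(x+iy)|\le(1+o(1))\chi(x)$ for $|y|\le\pi/2$. Furthermore

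$$\chi(x)\le\exp\{-h^{1/3}(|x|-L+3h)/2\},\qquad |x|\ge L-2h. \tag{4.4}$$

Define the operators $F(w)=\chi(w)k(w)k(\bar w)^*$, of rank at most one, and put $B=\int F(x)\,dx$. Orthonormality gives $0\le B\le1$. On $|x|\le L-4h$ we have $1-\chi=O(e^{-h})$, while $K(x,x)=O(h)$ elsewhere. Hence

$$\operatorname{tr}B=\int\chi(x)K(x,x)\,dx=\pi^{-2}\Big(aL^2+\int_{-L}^Lu\Big)+o(L).$$

Since $\int K(x,y)^2dy=K(x,x)$,

$$\operatorname{tr}(B-B^2)=\int\chi(1-\chi)K(x,x)\,dx+\frac12\iint(\chi(x)-\chi(y))^2K(x,y)^2\,dx\,dy .$$

The first term is $O(h^2)$. The second is $O(\log L)$, because $|K(x,y)|\le1/|x-y|$ and $\int(\chi(x+t)-\chi(x))^2dx\le C\min(t^2,|t|,L)$.

Put $\eta=L^{-1/6}$, and let $M$ be the number of eigenvalues of $B$ in $[1-\eta,1]$. On $[0,1]$ we have $\mathbf 1_{\{s\ge1-\eta\}}\ge s-s(1-s)/\eta$. Therefore

$$M\ge\pi^{-2}\Big(aL^2+\int_{-L}^Lu\Big)-o(L). \tag{4.5}$$

*Step 3: the process.* For an operator $E$ on $\ell^2\oplus\ell^2$, let $E_d$ be its block diagonal part and let $E_o=E-E_d$. Let $\mathcal Z$ be a linear isometry from the real space of self-adjoint Hilbert–Schmidt operators into a space of centered real Gaussian variables. Extend it by complex linearity, and set

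$$G(w)=\mathcal Z\big(L\,F_d(w)+F_o(w)\big).$$

This function is analytic and is real on $\mathbb R$. By (4.4), $G/z'$ is bounded, so it defines a process $X$ with $\|X\|_\infty<\infty$.

At $w=x+i\pi/2$, formula (4.3) gives

$$\alpha:=|f(w)|^2\le\frac1{2\pi^2},\qquad \beta:=|f(\bar w)|^2\le\frac{e^{V(x)}}{2\pi^2}.$$

As $V\ge ah/3$,

$$\|G_+(x)\|^2=|\chi(w)|^2(\alpha^2+\beta^2+2L^2\alpha\beta)\le(1+o(1))\frac{\chi(x)^2e^{2v(x)}}{4\pi^4}.$$

This proves (4.1) for $|x|\le L-2h$. For other $x$, use $v=O(h)$ and (4.4).

*Step 4: the error.* A linear estimator with $N$ points has mean squared error $L^2\|E_d\|_{HS}^2+\|E_o\|_{HS}^2$, where $E=B-Q$ and $\operatorname{rank}Q\le N$. Intersect $\ker Q$ with the spectral subspace of $B$ for $[1-\eta,1]$. The orthogonal projection $\Pi$ onto this intersection has rank $m\ge M-N$.

With $S=\operatorname{diag}(1,-1)$ we have $\Pi_o=(\Pi-S\Pi S)/2$, so

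$$\|\Pi_o\|_{HS}^2=\tfrac12\big(m-\|\Pi S\Pi\|_{HS}^2\big)\le m/2 .$$

Consequently

$$(1-\eta)m\le\operatorname{tr}(\Pi E)\le\sqrt m\,\|E_d\|_{HS}+\sqrt{m/2}\,\|E_o\|_{HS}.$$

By the Cauchy–Schwarz inequality, the mean squared error is at least $(1-\eta)^2m/(L^{-2}+\frac12)$. Together with (4.5), this proves (4.2). □

## 5. RATES OF CONVERGENCE FOR A FIXED PROCESS

### 5.1. The slowest rate in $\mathbf H^\infty$

**Theorem 5.1.** *We have*

$$\sup_{X\in\mathbf H^\infty}\ \liminf_{N\to\infty}\ e^{2\pi\sqrt N}\varepsilon_N(X)=\frac{16\pi^2}e,$$

*and the supremum is the same over centered Gaussian processes.*

*Proof.* Here $a=1$. For the upper bound, apply Proposition 3.3 with $u(x)=\frac12\log(1+\min(|x|,T))$. Since $\sigma\le1$,

$$\int_{h^7}^Te^{2L}\varepsilon_{n(L)}(X)\,dL\le(16\pi^2+o(1))\log T. \tag{5.1}$$

Uniformly on this range, $\pi^2n(L)=L^2+L\log L-L+o(L)$, so that $e^{2\pi\sqrt{n(L)}}\sim Le^{2L-1}$. Suppose that $e^{2\pi\sqrt N}\varepsilon_N(X)\ge\gamma$ for all large $N$. Then the left side of (5.1) is at least $(e\gamma-o(1))\log(T/h^7)$. Hence $\gamma\le16\pi^2/e$.

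For the lower bound, fix $\eta\in(0,1)$ and let $L$ run over the multiples of $\eta$ larger than $L_0$. Let $X_L$ be independent processes given by Proposition 4.1 with

$$u_L(x)=\frac12\log\frac{\min(|x|,L)+\sqrt L}L,\qquad\text{so that}\quad\int_{-L}^Lu_L=-L+o(L).$$

Put $\gamma_L=16\pi^4\eta\,e^{-2L}/L$ and $X=\sum\sqrt{\gamma_L}X_L$. By (4.1), as $L_0\to\infty$,

$$\sum_L\gamma_L\sigma_L(x)^2\le(1+o(1))(1+e^{-2|x|})^2\sum_L\eta\,\frac{\min(|x|,L)+\sqrt L}{L^2}\,e^{-2(|x|-L)_+}.$$

In the last sum, the terms with $L<|x|$ contribute $O(1/L_0)$. The others contribute at most $|x|/\max(|x|,L_0)+O(L_0^{-1/2})$. By (2.3), we may thus fix $L_0$ so that $\|X\|_\infty\le1+\eta$.

Write $L=\lambda_N+\frac12+s$, with $s$ in a fixed interval $[0,D]$. As $N\to\infty$, (4.2) gives $\varepsilon_N(X_L)\ge(4s/\pi^2-o(1))L$. By (2.3),

$$e^{2\lambda_N}\varepsilon_N(X)\ge\frac{64\pi^2}e\sum_s\eta\,se^{-2s}-o(1).$$

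The sum is over a grid of step $\eta$, so it is within $O(\eta)$ of $\int_0^Dse^{-2s}ds$. This integral tends to $1/4$ as $D\to\infty$. Divide $X$ by $1+\eta$ and let $\eta\to0$. □

### 5.2. The slowest rates in $\mathbf H^p$

Put

$$r_N(X)=N^{1/p}e^{2\lambda_N}\varepsilon_N(X),\qquad \bar r_j(X)=2^{-j}\sum_{2^j\le N<2^{j+1}}r_N(X).$$

By (1.1), $r_N(X)\asymp N\varepsilon_N(X)/d_N^*$.

**Theorem 5.2.** *Let $1<p\le\infty$. There are positive constants $c,C,j_0$, depending only on $p$, such that the following statements hold.*

*(i) Every $X\in\mathbf H^p$ satisfies $\|(\bar r_j(X))_j\|_{\ell^{p/2}}\le C$.*

*(ii) If $\alpha_j\ge0$ and $\|\alpha\|_{\ell^{p/2}}\le1$, there is a centered Gaussian $X\in\mathbf H^p$ with $r_N(X)\ge c\,\alpha_j$ whenever $j\ge j_0$ and $2^j\le N<2^{j+1}$.*

*Proof.* (i) By (2.1), $\varepsilon_N(X)\le\pi^2$, so only large $j$ matter. Put $n=2^j$ and

$$T=T_j=2\ell_n,\qquad \mu=\mu_j=\frac1T\Big(1+\int_{-T}^T\sigma\Big),\qquad u=\log(\sigma+\mu).$$

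We have $1/T\le\mu\le C$ and $\int_x^{x+1}\sigma\le\pi$. Proposition 3.3 therefore applies and gives

$$\int_{T/4}^Te^{2aL}\varepsilon_{n(L)}(X)\,dL\le CT .$$

For $T/4\le L\le T$, Jensen's inequality gives $\int_{-L}^Lu\le2L\log3\mu$. With $\lambda=aL+\log4\mu$, it follows that

$$\pi^2n(L)\le aL^2+2L\log4\mu\le\lambda^2/a .$$

If $n\le N<2n$ and $\lambda_N\le\lambda<\lambda_{N+1}$, then $L\in[T/4,T]$ and $n(L)\le N$. Since $\varepsilon_N$ is nonincreasing in $N$,

$$\sum_{n\le N<2n}(\lambda_{N+1}-\lambda_N)\,e^{2\lambda_N}\varepsilon_N(X)\le C\mu^2T .$$

Here $\lambda_{N+1}-\lambda_N\ge c/T$ and $n\asymp T^2$. Hence $\bar r_j(X)\le CT_j^{2/p}\mu_j^2$, which settles $p=\infty$. For $p<\infty$, Hardy's inequality gives

$$\sum_jT_j\mu_j^p\le C\sum_jT_j^{1-p}+C\int_0^\infty\Big(\frac1t\int_{-t}^t\sigma\Big)^pdt\le C .$$

(ii) For $p=\infty$, use Theorem 5.1. Let $p<\infty$, and put $b_j=\pi\sqrt{2^j/a}$ for $j\in\mathbb Z$. For each $j\ge j_0$ and each integer $L\in[b_j,2b_j]$, take an independent process from Proposition 4.1 with $u=0$. Form their sum as in (2.3), with weights $\gamma_{j,L}=\alpha_jb_j^{-1-2/p}e^{-2aL}$. By (4.1),

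$$\Sigma(x):=\sum\gamma_{j,L}\sigma_{j,L}(x)^2\le C\sum_j\alpha_jb_j^{-2/p}e^{-|x|/b_j}.$$

For $b_{k-1}\le|x|<b_k$, this implies $b_k^{2/p}\Sigma(x)\le C\sum_j\alpha_j2^{-|j-k|/p}$. Convolution with a geometrically decaying sequence is bounded on $\ell^{p/2}$, also when $p<2$. Thus $\|X\|_p\le C$.

Given $2^j\le N<2^{j+1}$, choose an integer $L\in[\ell_N+1,\ell_N+2]\subset[b_j,2b_j]$. By (4.2), the corresponding process has error at least $cb_j$. By (2.3),

$$\varepsilon_N(X)\ge c\,\alpha_jb_j^{-2/p}e^{-2\lambda_N}.$$

Dividing $X$ by $C$ completes the proof. □

**Remark 5.3.** Let $1<p<\infty$. By (i) and Markov's inequality, every $X\in\mathbf H^p$ satisfies $\varepsilon_N(X)=o(d_N^*/N)$ along a set of sample sizes of density one. By (i) and (ii), some $X\in\mathbf H^p$ satisfies

$$\liminf_{N\to\infty}\ N^{1/p}(\log N)^{\beta}\,e^{2\lambda_N}\varepsilon_N(X)>0$$

if and only if $\beta>2/p$.

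## 6. MAXIMAL ERROR AT A GIVEN SAMPLE SIZE

Theorem 5.2 allows exceptional sample sizes. We now determine how large the error can be at any one of them.

### 6.1. The class $\mathbf H^p$, $p>1$

The symbol $\mathbf E$ denotes expectation over an auxiliary randomization.

**Lemma 6.1.** *For every $\eta>0$ there is a uniformly bounded random function $s$ on $\mathbb R$ such that $b^{-1}\int_{-b}^bs\to0$ in probability as $b\to\infty$, and*

$$\mathbf E\Big\|\int gW_s\Big\|^2\le\Big(\frac{2\pi^2}e+\eta\Big)\int\|g\|^2$$

*for every compactly supported Hilbert-valued $g\in L^2$.*

*Proof.* The density $2e^{2r-1}\mathbf 1_{\{r<1/2\}}$ has mean zero. A smooth truncation and a small shift give a smooth compactly supported density $q$, of mean zero, with $\pi^2q(r)e^{-2r}\le2\pi^2/e+\eta/2$.

Partition $\mathbb R$ into intervals $J_j$ of length $D$, with a uniformly distributed offset. On these intervals give $s$ independent constant values of density $q$. The first assertion is the law of large numbers.

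The kernel $\mathbf E\,W_s(x)\overline{W_s(y)}=\Gamma_D(x-y)$ is stationary. By (3.1), conditionally on the offset it equals

$$\prod_j\int q(r)e^{-m_jr+i\Delta_jr}dr,\qquad m_j=\mathbf 1_{J_j}(x)+\mathbf 1_{J_j}(y),\quad \Delta_j=\psi_{J_j}(x)-\psi_{J_j}(y).$$

Each factor has modulus at most $C/(1+\Delta_j^2)$, and all but two have modulus at most $1$. Let $t=x-y>0$. The formulas (3.1) show that $\sum\Delta_j=2t/\pi$. They also show that $\Delta_j<0$ if $J_j$ misses $[y,x]$, and $\Delta_j\ge2D/\pi$ if $J_j\subset(y,x)$.

If $t\le3D$, at most four intervals meet $[y,x]$, so some $\Delta_j\ge t/(2\pi)$. If $t>3D$, then $(y,x)$ contains $k\ge t/D-2>1$ intervals, and the product is at most $C(C/D^2)^k$ in modulus. In both cases $|\Gamma_D(t)|\le C/(1+t^2)$, uniformly for large $D$.

Fix $t$ and let $D\to\infty$. With probability tending to one, $x$ and $y$ lie in the same interval, at distance at least $\sqrt D$ from its ends. For that interval $\Delta_j\to2t/\pi$, and the other $|\Delta_j|$ have sum $o(1)$. By dominated convergence, $\Gamma_D$ tends in $L^1$ to

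$$\Gamma(t)=\int q(r)e^{-2r+2irt/\pi}dr .$$

The Fourier transform of $\Gamma$ at $2r/\pi$ is $\pi^2q(r)e^{-2r}$. Plancherel's theorem gives the result for a sufficiently large fixed $D$. □

**Theorem 6.2.** *For $1<p\le\infty$, as $N\to\infty$,*

$$\sup_{X\in\mathbf H^p}\varepsilon_N(X)\sim\frac{4^{1+a}\pi^3}e\Big(\frac{4N}a\Big)^{a-1/2}e^{-2\pi\sqrt{aN}} .$$

*Proof.* For the lower bound, use Proposition 4.1 with $L=\ell_N+1/(2a)$ and $u=-(1-|x|/\sqrt L)_+$. Since $e^{u(x)}(1+e^{-2|x|})\le1+o(1)$, we obtain

$$\|X\|_p^2\le(1+o(1))\Big(\frac{2L}\pi\Big)^{2/p}\frac{e^{2\lambda_N+1}}{4^{1+a}\pi^4},\qquad \varepsilon_N(X)\ge(1-o(1))\frac{2L}{\pi^2}.$$

The ratio of these bounds is the stated expression, because $(2L/\pi)^2\sim4N/a$.

For the upper bound, fix $\eta>0$ and take $s$ from Lemma 6.1. Put

$$L=\ell_N-2\eta/a,\qquad h=L^{1/3},\qquad J=[-L+h,L-h],\qquad \sigma_0=(\pi/2L)^{1/p}.$$

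Let $v=s+a(L-|x|)+\log(\eta+\sigma/\sigma_0)$ on $J$, and $v=s+2ah$ elsewhere. Then $v\ge ah/2$ for large $N$.

By the inequalities of Jensen and Hölder, the mean of the logarithm over $J$ is at most $\eta+o(1)$. The event $\int_Js\le\eta L$ has probability tending to one, and on this event

$$\pi^2\nu(v,L+h)\le aL^2+3\eta L+o(L)\le\pi^2(N-1).$$

The function $g=G_+W_{v-s}$ does not depend on $s$. It satisfies $\|g\|\le2^a\sigma_0e^{-aL}$ on $J$, and $\int_{J^c}\|g\|\le Ce^{-aL-ah}$. The last two terms of Lemma 3.1 are $O(Le^{-aL-ah/2})$.

Apply Lemma 6.1 to $g\mathbf 1_J$. Choose a realization of $s$ in the event for which $\|\int_JgW_s\|^2$ does not exceed its conditional mean. Uniformly in $X$, Lemma 3.1 gives

$$\varepsilon_N(X)\le(2+o(1))\Big(\frac{2\pi^2}e+\eta\Big)4^a\cdot2L\sigma_0^2\;e^{4\eta-2\lambda_N}.$$

Since $2L\sigma_0^2\sim\pi(4N/a)^{a-1/2}$, the result follows on letting $\eta\to0$. □

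### 6.2. The class $\mathbf H^1$

The factor $1/(1+\sqrt N)$ below is that of the optimal Monte Carlo method of Mathé (1995).

**Theorem 6.3.** *For every $N\ge1$,*

$$\sup_{X\in\mathbf H^1}\varepsilon_N(X)=\frac{\pi^2}{(1+\sqrt N)^2}.$$

*Every $X\in\mathbf H^1$ satisfies $N\varepsilon_N(X)\to0$. Conversely, if $\alpha_N\to0$, some centered Gaussian $X\in\mathbf H^1$ satisfies $N\varepsilon_N(X)\ge\alpha_N$ for all large $N$.*

*Proof.* Let $X\ne0$ and $m=\int_{-1}^1\|X(t)\|dt$, so that $m\le\pi$ by (2.1). Draw independent points $t_i$ with density $\|X(t)\|/m$, and use the estimator

$$\frac m{N+\sqrt N}\sum_{i=1}^N\frac{X(t_i)}{\|X(t_i)\|}.$$

Its mean squared error, averaged over the points, is

$$\frac{N\|I(X)\|^2+N(m^2-\|I(X)\|^2)}{(N+\sqrt N)^2}=\frac{m^2}{(1+\sqrt N)^2}.$$

This proves the upper bound. To get $N\varepsilon_N(X)\to0$, apply the same method with half of the points to $\{1-\delta<|t|<1\}$, where $m$ is small. On the complement use a Riemann sum, whose error has norm $O(1/N)$. Then let $\delta\to0$.

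For the lower bound, let $Z$ be the centered entire Gaussian process, real on $\mathbb R$, with covariance $\exp\{-(w-\overline{w'})^2\}$. Let $\xi$ be an independent standard Gaussian variable. For $0<\rho<1$, put

$$G(w)=\frac{\sqrt\pi}De^{-w^2/D^2}\Big(\sqrt\rho\,\xi+\sqrt{1-\rho}\,Z(w/\sqrt D)\Big).$$

As $D\to\infty$, we have $\|X\|_1\to1$ and $\|I(X)-\pi\sqrt\rho\,\xi\|\to0$.

Vybíral (2020) proved that every real positive semidefinite $N\times N$ matrix $M$ with unit diagonal satisfies $\sum_{i,j}c_ic_jM_{ij}^2\ge(\sum_i c_i)^2/N$. Taking $M_{ij}=e^{-(y_i-y_j)^2/2}$ gives $\|\sum c_iZ(y_i)\|^2\ge(\sum c_i)^2/N$. Hence

$$\liminf_{D\to\infty}\varepsilon_N(X)\ge\min_{S\in\mathbb R}\Big\{\rho(\pi-S)^2+\frac{(1-\rho)S^2}N\Big\}=\frac{\pi^2}{1/\rho+N/(1-\rho)} .$$

The choice $\rho=1/(1+\sqrt N)$ proves the equality.

The choice $\rho=1/2$ gives, for any integer $N_i$, a Gaussian $X_i\in\mathbf H^1$ with $N\varepsilon_N(X_i)\ge1$ for all $N\le N_i$. Choose increasing $N_i$ such that $\alpha_N\le4^{-i-1}$ for $N>N_i$. By (2.3), the independent sum $\sum_{i\ge1}2^{-i}X_i$ has the required property. □
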